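# Reversibility and Acceleration in Gossip on Loss Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of smooth and strongly convex functions over a network in which each communication takes time and locks its two endpoints. Even, Hendrikx and Massoulié proved that their algorithm *CACDM* is accelerated when communications are instantaneous and Poisson. They observed the same speed-up in simulations of their loss network model, where their analysis does not apply. We give two answers. 1) On the classical loss network, CACDM is accelerated for averaging and for all quadratic problems, on every graph and with heterogeneous delays. Under a local condition on the calling rates, it attains their Poisson rate up to a factor $\sqrt{\log n}$. The proof rests on time reversibility. 2) Neither hypothesis can be dropped. CACDM can diverge exponentially on four nodes if checking whether a neighbor is busy takes any positive time. It can also diverge on a reversible four-node loss network if the functions are not quadratic. Their Poisson theorem thus extends to no version of their loss network model.

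## 1 Introduction

The $n$ nodes of a graph wish to solve
$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n f_i(x),\tag{1}$$
where $f_i$ is known only to node $i$. Averaging is the case $f_i(x)=\frac12|x-c_i|^2$, and regularized least squares gives general quadratic $f_i$.

Even, Hendrikx and Massoulié [1] made two contributions to this problem. The first is CACDM, a momentum method that is provably accelerated in the Poisson model of Boyd et al. [2]. The second is a more realistic model, the *refined loss network* RLNM($\varepsilon$). There, communicating nodes are unavailable to others, and testing the availability of a neighbor costs a fraction $\varepsilon$ of the communication time. In this model they analyze only the method without momentum, and they report from simulations that CACDM stays accelerated. We ask whether this is true.

### 1.1 Main Contributions

The behavior of CACDM is as follows.

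| Model | Quadratic $f_i$ | Smooth strongly convex $f_i$ |
|---|---|---|
| Poisson | accelerated [1] | accelerated [1] |
| RLNM(0) | **accelerated** (Theorem 1) | **can diverge** (Theorem 3b) |
| RLNM($\varepsilon$), $\varepsilon>0$ | **can diverge** (Theorem 3a) | **can diverge** (Theorem 3a) |

**1.1.1 Acceleration.** Informally, CACDM is a very weakly damped oscillator. In the Poisson model its mean restoring force is given by the graph Laplacian. Locking correlates successive updates and replaces this force by an effective one, for which we have no closed form. We show that time reversibility makes the effective force symmetric on quadratic problems, and we build a Lyapunov function from this symmetry.

**1.1.2 Divergence.** We then show that an arbitrarily small torque in the effective force destroys convergence on ill-conditioned problems. Busy-checking creates a torque by breaking reversibility. Non-quadratic functions create one although the network remains reversible.

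### 1.2 Related Work

**1.2.1 Gossip Algorithms and Asynchrony.** The continuized analysis of [1] was sharpened in [3] and extended to primal gradients in [4]. Both works assume instantaneous Poisson updates. Delays and capacity constraints are treated in [5], without acceleration. Reversibility of loss networks is classical [6].

**1.2.2 Acceleration on Time-Varying Networks.** Acceleration is impossible when the network changes adversarially [7]. For Markovian changes, [8] obtains $\tilde O(\tau(\sqrt\chi+\rho^2/\lambda_{\min}^2))$ rounds. Here $\tau$ is the mixing time, $\chi$ and $\lambda_{\min}$ are the condition number and gap of the mean gossip matrix, and $\rho$ bounds the fluctuations around it. The method of [9] is accelerated when changes are small or rare. In a loss network the fluctuations are large and frequent, so neither bound gives acceleration.

**1.2.3 Origin of the Tools.** The passage from reversibility to symmetry is Onsager's reciprocity principle [10]. A deterministic precedent is the symmetrization of relaxation sweeps before Chebyshev acceleration [11]. We also use correctors as in [12], a hypocoercive cross term [13], ancestor chains for loss networks [14], and the half-derivative estimate for parabolic equations [15]. Instability under circulatory forces is classical in mechanics [16]. The heavy-ball method also separates quadratic from general functions [17], but through a deterministic mechanism.

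Section 2 sets up the problem. Section 3 treats acceleration and Section 4 divergence. Technical proofs are in the appendices.

## 2 Problem Formulation and Notations

### 2.1 Basic Assumptions and Notations

The graph $G=(V,E)$ is connected and has $n\ge2$ nodes. Each $f_i$ is $\sigma$-strongly convex and $L$-smooth, $\kappa=L/\sigma$, and $x^\star$ solves (1). We write $|x|_M^2=\langle x,Mx\rangle$.

Edge $e$ has a delay $\tau_e>0$ and a rate $p_e>0$. We write $e\sim f$ if $e$ and $f$ share a node, including $e=f$, and set $\bar\tau_e=\max_{f\sim e}\tau_f$. For $e=(ij)$, let $b_e=e_i-e_j\in\mathbb R^n$. The Laplacian $\Delta_p=\sum_ep_eb_eb_e^\top$ has spectral gap $\gamma_p$. Let $R$ be the least number such that $\sum_{e\in M}b_eb_e^\top\preceq R\Delta_p$ for every matching $M$. Then $R\le\min(1/p_{\min},2/\gamma_p)$.

### 2.2 The Communication Scheme

In RLNM($\varepsilon$), each ordered pair of neighbors $i\to j$ has a Poisson clock of rate $p_{ij}/2$. All nodes start free. When the clock rings:

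- If $i$ is busy, nothing happens.
- If $i$ is free and $j$ is busy, the check fails and $i$ is busy for a time $\varepsilon\tau_{ij}$.
- If both are free, a *call* starts and both are busy for a time $(1+\varepsilon)\tau_{ij}$.

A successful check is thus merged with its call, as in the proof of [1, Lemma 2]. RLNM(0) is the classical loss network: edge $e$ rings at rate $p_e$, and the ring is accepted if $e$ is *free*, meaning that both its endpoints are.

### 2.3 The CACDM Algorithm

Let $\gamma=\gamma_p/(2\kappa)$ and $\theta>0$. Node $i$ holds two dual variables $u_i,\tilde u_i$, initially zero, and outputs $x_i=\nabla f_i^*(u_i)$. Between updates,
$$\dot u_i=\theta(\tilde u_i-u_i),\qquad \dot{\tilde u}_i=\theta(u_i-\tilde u_i).\tag{2}$$
A call on $(ij)$ produces the following update at $i$, and the symmetric one at $j$:
$$u_i\leftarrow u_i-\tfrac\sigma2(x_i-x_j),\qquad \tilde u_i\leftarrow\tilde u_i-\tfrac\theta\gamma\,\tfrac\sigma2(x_i-x_j).\tag{3}$$
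This is the algorithm of [1] with a common $\sigma$ and with $\theta$ measured per unit of time. The case $\theta=0$ is the plain method CDM. In the Poisson model, [1, Theorem 2] gives the rate $\theta$ for all $\theta$ up to order $\sqrt{\gamma_pp_{\min}/\kappa}$.

The instant of a call at which (3) takes effect is not specified in [1]. We use its midpoint. A locked node follows (2), so it can compute its midpoint value when the call starts. With equal delays, any other fixed instant gives the same process up to a time shift.

Throughout, we set
$$a=\theta+\theta^2/\gamma,\qquad\beta=a-2\theta .\tag{4}$$

## 3 Accelerated Gossip on Loss Networks

### 3.1 Convergence Results

Assume the load condition below, and define $\Lambda$:
$$\sum_{f\sim e}p_f\tau_f\le\tfrac34\quad\text{for all }e,\qquad \Lambda=\max\Big(1,\ \max_i\sum_{e\ni i}p_e\bar\tau_e\Big).\tag{5}$$

**Theorem 1.** *Consider RLNM(0) under (5), and quadratic $f_i$ with Hessians $Q_i$. There are $c,C>0$ depending only on $\Lambda$ such that the following holds with $\ell=C(R+\tau_{\max})\log n$. If $\gamma\ell\le1$ and $0<\theta\le c\sqrt{\gamma/\ell}$, then CACDM satisfies, for all $t\ge0$,*
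$$\mathbb E\sum_i|x_i(t)-x^\star|_{Q_i}^2\le Ce^{-c\theta t}\sum_i|x_i(0)-x^\star|^2_{Q_i}.$$

**Comments on the convergence rate.**

1. The largest admissible $\theta$ gives a rate of order
$$\sqrt{\frac{\gamma_p}{\kappa(R+\tau_{\max})\log n}}\ \ge\ \sqrt{\frac{\gamma_p\,p_{\min}}{2\kappa\log n}} .$$
For averaging on the cycle with unit delays, this is $1/(n\sqrt{\log n})$, against $\gamma_p\asymp n^{-2}$. The condition $\gamma\ell\le1$ can always be met by overestimating $L$.
2. The $p_e$ are design parameters. With $d_i$ the degree of $i$, the choice $p_{ij}=1/(4\max(d_i,d_j)\bar\tau_{ij})$ satisfies (5) with $\Lambda=1$ for all graphs and delays. The rates proposed in [1], divided by two, satisfy (5) with $\Lambda\le d_{\max}$.
3. Appendix B.4, applied with $\ell=4\tau_{\max}$, also shows that CDM has a rate of order at least $\Lambda^{-2}\min(\gamma,1/\tau_{\max})$ in this setting. For $\Lambda=1$ this removes the degree and logarithmic factors of [1, Theorem 3].

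### 3.2 Proof of Theorem 1

**Step 1: General Communication Schemes.** Let $\mathcal H$ be a finite-dimensional Euclidean space. A *scheme* consists of a time-homogeneous Markov process $\eta_t$, locally finite update times $t_k>0$, and symmetric operators $0\preceq P_k\preceq I$. Given the past up to time $t$, the future states and updates are those of the scheme started from $\eta_t$. Let $\Phi_{s,t}$ be the product of the $I-P_k$ over $s<t_k\le t$, with later factors on the left.

**Assumption 1.** There are an invariant law $\pi$, a symmetric operator $\Delta\succeq\gamma I$, a time $\ell\le1/\gamma$ and a number $K\ge1$ such that, for every initial state $\eta$:

- **(A1) Reversibility.** For some measurable involution $\iota$ and all $t$, the triples $(\eta_0,\eta_t,\Phi_{0,t})$ and $(\iota\eta_t,\iota\eta_0,\Phi_{0,t}^\top)$ have the same law under $\mathbb P_\pi$.
- **(A2) Mixing.** $\sup_A|\mathbb P_\eta(\eta_\ell\in A)-\pi(A)|\le(14K)^{-2}$.
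- **(A3) Activity.** $\sum_{t_k\le\ell}P_k\preceq Y\ell\Delta$ for a random $Y\ge1$ with $\mathbb E_\eta Y^4\le K^4$.
- **(A4) Dissipation.** $\mathbb E_\eta\big[|x|^2-|\Phi_{0,\ell}x|^2\big]\ge K^{-1}\langle x,\ell\Delta(I+\ell\Delta)^{-1}x\rangle$ for all $x$.

Let $\xi,\tilde\xi\in\mathcal H$ start equal and follow (2) between updates. At time $t_k$, they receive the increments $-P_k\xi$ and $-(\theta/\gamma)P_k\xi$ respectively.

**Theorem 2.** *Under Assumption 1, there are $c,C>0$ depending only on $K$ such that $\mathbb E_\eta|\xi_t|^2\le Ce^{-c\theta t}|\xi_0|^2$ whenever $0<\theta\le c\sqrt{\gamma/\ell}$.*

The proof is in Appendix A.

**Step 2: Reduction to a Scheme.** Let $u_i^\star=\nabla f_i(x^\star)$, $Q=\operatorname{diag}(Q_i)$, $\xi=Q^{-1/2}(u-u^\star)$ and $\tilde\xi=Q^{-1/2}(\tilde u-u^\star)$. These vectors lie in $\mathcal H=Q^{-1/2}(\mathbf 1^\perp\otimes\mathbb R^d)$. Since $x_i-x^\star=Q_i^{-1/2}\xi_i$, the error in Theorem 1 is $|\xi|^2$. Update (3) on edge $e$ has the form above with
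$$P_e=\tfrac\sigma2\,Q^{-1/2}(b_eb_e^\top\otimes I_d)Q^{-1/2}.$$
We have $0\preceq P_e\preceq I$, and $P_eP_f=0$ unless $e\sim f$. On $\mathcal H$, the bounds $\sigma I\preceq Q\preceq LI$ give
$$\Delta:=\sum_ep_eP_e\succeq\gamma I,\qquad\sum_ep_e\bar\tau_eP_e\preceq\Lambda I.\tag{6}$$
The state $\eta_t$ is the set of calls in progress together with their ages.

**Step 3: Verifying the Assumption.**

**Proposition 1.** *Under (5), RLNM(0) satisfies (A1)–(A4) with $K=O(\Lambda^2)$, for every $\ell\ge C(R+\tau_{\max})\log n$, where $C$ depends only on $\Lambda$.*

The proof is in Appendix B. Theorem 1 follows from Proposition 1 and Theorem 2. ∎

## 4 Divergence on Loss Networks

### 4.1 Divergence Results

**Theorem 3.** *Consider either of the following networks, with all rates equal to a sufficiently small $p>0$:*

*(a) RLNM($\varepsilon$), for any $\varepsilon>0$, on the star with three leaves and delays $r^2,r,1$, where $r=\varepsilon/(1+\varepsilon)$;*

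*(b) RLNM(0) on the path with four nodes and unit delays.*

*There are $c,C>0$, depending on the network, with the following property. For every large $\kappa$ there are $1$-strongly convex and $\kappa$-smooth functions $f_i$ in dimension $O(\log\kappa)$, quadratic in case (a), on which CACDM satisfies*
$$\limsup_{t\to\infty}\frac1t\log\mathbb E\sum_i|x_i(t)-x^\star|^2>0\qquad\text{for every }\theta\in\Big[\frac C\kappa,\frac c{\sqrt\kappa}\Big].$$

**Comments.** In the Poisson model, CACDM converges on the same functions for all these $\theta$. The interval runs from the unaccelerated scale $1/\kappa$ to the accelerated scale $1/\sqrt\kappa$. Hence no analogue of Theorem 1 holds in either case, even with weaker constants or a smaller polynomial speed-up.

### 4.2 Proof of Theorem 3

**Step 1: A Criterion for Divergence.** Split the nodes of a fixed network into *heavy* and *light* ones, with no two light nodes adjacent. Give node $i$ a map $\psi_i=\nabla\phi_i$ on $\mathbb R^{d_0}$, where $\phi_i$ is strongly convex and positively 2-homogeneous. We require $\psi_i$ to be Lipschitz, with constant at most 1 at light nodes. Let $\mathcal Z$ be the space of zero-sum families of vectors indexed by the heavy nodes, and $\Pi$ the orthogonal projection onto it. We assume $\dim\mathcal Z=2$.

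For $q\in\mathcal Z$, define the *frozen system* as follows. A heavy node always reports $x_i=\psi_i(q_i)$. A light node holds a variable $y_i$ and reports $x_i=\psi_i(y_i)$. At a call on $(ij)$, node $i$ is assigned the increment $-\frac12(x_i-x_j)$, and symmetrically for $j$. Light nodes add their increments to $y_i$, while heavy nodes only record them.

This system has a stationary regime (Appendix C). Let $-F(q)$ be the stationary mean increment of the heavy nodes per unit of time. Light nodes have zero mean increment, so $F(q)\in\mathcal Z$. Write $\wedge$ for the determinant on $\mathcal Z$.

**Proposition 2.** *Suppose that, for one orientation of $\mathcal Z$ and some $c_*>0$, we have $q\wedge F(q)\ge c_*|q|^2$ for all $q$. Then the conclusion of Theorem 3 holds on this network, with quadratic $f_i$ if the $\phi_i$ are quadratic.*

The proof is in Appendix C. It remains to produce the torque in each case.

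**Step 2: Busy-Checking (case a).** The center $0$ is light, with $\psi_0(y)=y$ on $\mathbb R$. The leaves $i=1,2,3$ are heavy, with $\psi_i(q)=m_iq$ and $\tau_i=r^{3-i}$. Calls last $T_i=(1+\varepsilon)\tau_i$ and failed checks last $\delta_i=\varepsilon\tau_i$. For $i\ne j$ we have $\delta_j\le T_i$, with the single exception $\delta_3-T_1=r$.

Cut time into i.i.d. cycles at the instants when all nodes become free. Let $\bar T$ be their mean length. The *word* of a cycle is its sequence of called leaves. The number $N$ of rings in a cycle satisfies $\mathbb P(N>k)\le(3p(1+\varepsilon))^k$.

The first ring starts a call on a uniformly chosen leaf. A second ring must fall during that call and cannot start another. With exactly three rings, the word is $(i,k)$ precisely when:

- the second ring is a failed check by a leaf $j\notin\{i,k\}$, which outlasts call $i$ by some time $s>0$; and
- edge $k$ rings during this extra time $s$.

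So for $\{i,j,k\}=\{1,2,3\}$, this word has probability
$$\pi_{ik}=\frac13\cdot\frac p2\int_{(\delta_j-T_i)_+}^{\delta_j}ps\,ds+O(p^3)=\frac{p^2}{12}\big(\delta_j^2-(\delta_j-T_i)_+^2\big)+O(p^3).$$
Thus $\pi_{21}-\pi_{12}=p^2r^2/12+O(p^3)$, while $\pi_{13}-\pi_{31}$ and $\pi_{23}-\pi_{32}$ are $O(p^3)$.

Suppose the leaves report $x\in\mathbb R^3$ and the center starts a cycle at $y$. The leaves then record $-A_w(x-y\mathbf 1)$, where the matrix $A_w$ depends only on the word $w$ and has norm $O(N)$. For short words,
$$A_{(i)}=\tfrac12e_ie_i^\top,\qquad A_{(i,k)}=\tfrac12e_ie_i^\top+\tfrac12e_ke_k^\top-\tfrac14e_ke_i^\top .$$
Therefore $A=\mathbb EA_w$ satisfies
$$A=\tfrac16I+O(p^2),\qquad A-A^\top=\tfrac{p^2r^2}{48}(e_2e_1^\top-e_1e_2^\top)+O(p^3).$$

The word is independent of the starting value $y$. Hence $\bar TF=A(x-\bar y\mathbf 1)$, with $\bar y$ the stationary mean of that value. Let $B$ be the restriction of $\Pi A^{-1}$ to $\mathcal Z=\mathbf 1^\perp$. Since $F\in\mathcal Z$, we get $\bar TBF=\Pi x$.

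Now $A^{-1}=6I-36(A-I/6)+O(p^4)$. So for small $p$ the antisymmetric part $B_a$ of $B$ is nonzero, and its symmetric part is $B_s=6I+O(p^2)$. The map $m\mapsto\Pi\operatorname{diag}(m)|_{\mathcal Z}$ is injective, as one sees on the vectors $e_i-e_j$. By dimension, it is onto the symmetric operators of $\mathcal Z$. We can thus choose $m_i=6+O(p^2)>0$ so that $F(q)=B^{-1}B_sq/\bar T$.

Suppose $F(q)$ were parallel to some $q\ne0$. Then $B_sq=\lambda Bq$ for a real $\lambda$. Pairing with $q$ gives $\lambda=1$, so $B_aq=0$. This is impossible for a nonzero antisymmetric operator of the plane. The quadratic form $q\wedge F(q)$ is therefore definite, and Proposition 2 applies.

**Step 3: Non-Quadratic Functions (case b).** Label the path $A-O-B-B'$ and take $d_0=2$. Nodes $A,B$ are heavy and $O,B'$ are light. Identify $(q,-q)\in\mathcal Z$ with $q\in\mathbb R^2$.

*The calls at $O$.* Let $s_k=1$ if the $k$-th call at $O$ is with $A$, and $s_k=-1$ if it is with $B$. The network is empty after each call with $B$, so this sequence regenerates. We use its stationary two-sided version. We claim that, uniformly in the past,
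$$\mathbb E[s_1\mid s_0,s_{-1},\dots]=m+\tfrac{p^2}4s_0+O(p^3),\qquad\text{for a constant }m=O(p).\tag{7}$$

From the empty network, the next call at $O$ is with $A$ with probability $\pi_0=\frac12+O(p)$. This covers $s_0=-1$. If $s_0=1$, let $\rho\in[0,1]$ be the remaining duration of a call on $BB'$ when call $0$ ends, with $\rho=0$ if there is none. Then $s_1=1$ with probability
$$\pi_0+(1-\pi_0)(1-e^{-p\rho})=\pi_0+p\rho/2+O(p^2\rho).$$

Condition on the history up to the end of call $-1$. The event $s_0=1$ has probability at least $\frac12$, and $BB'$ is in a call at the next ring of $OA$ with probability at most $2p$. So, given also $s_0=1$, the edge $BB'$ is idle at the start of call $0$ with probability $1-O(p)$. In that case $\mathbb E\rho=\int_0^1tpe^{-pt}dt$, and otherwise $\mathbb E\rho\le p$. The conditional mean of $\rho$ is thus $p/2+O(p^2)$, which proves (7).

Define
$$S=\sum_{j\ge0}2^{-j-1}s_{-j},\qquad W=\sum_{j\ge0}2^{-j-1}(s_{j+1}-s_{j+2})=\tfrac12s_1-\sum_{j\ge2}2^{-j}s_j .$$
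Then $|S|<1$ almost surely and $s_0S=|S|$. By (7), $\mathbb E[s_j\mid s_0,s_{-1},\dots]=m+O(p^3)$ for $j\ge2$. Hence
$$\mathbb E[W\mid s_0,s_{-1},\dots]=\tfrac{p^2}8s_0+O(p^3),\qquad\mathbb E|S|=\tfrac12+O(p).\tag{8}$$

*The effective force.* Let $g(y)=|y|^2(\sin4\varphi-C_1)$, where $\varphi$ is the polar angle of $y$ and $C_1$ is large enough to make $g$ concave. Take $\psi_O(y)=y+\delta\nabla g(y)$ with $\delta>0$ small, and $\psi_{B'}(y)=y$.

The edge $BB'$ carries no mean increment. So $F$ is a fixed positive multiple of $\Gamma=\mathbb E[s_0(y_0-y_{-1})]$, where $y_k$ is the value at $O$ after call $k$. Writing $x_+=x_A$ and $x_-=x_B$,
$$y_k=\sum_{j\ge0}2^{-j-1}\big(x_{s_{k-j}}-\delta\nabla g(y_{k-j-1})\big).$$
For $\delta=0$ this gives $y_0=\frac{1+S}2x_A+\frac{1-S}2x_B$. Since $\nabla g$ is Lipschitz, stationarity yields, for bounded $x_A,x_B$,
$$\Gamma=c_0(x_A-x_B)-\delta\,\mathbb E\Big[W\nabla g\big(\tfrac{1+S}2x_A+\tfrac{1-S}2x_B\big)\Big]+O(\delta^2),\qquad c_0=\tfrac14+O(p).\tag{9}$$

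*Its circulation.* For $x_A=(q_1,0)$ and $x_B=(0,-q_2)$, the expectation in (9) is
$$F_1(q)=\mathbb E[W\nabla g(N_Sq)],\qquad N_S=\tfrac12\operatorname{diag}(1+S,\,S-1).$$
The curl of $q\mapsto\nabla g(N_Sq)$ is $(\partial_1\partial_2g)(N_Sq)$. In the complex coordinate $z$, we have $|z|^2\sin4\varphi=\operatorname{Im}(z^3/\bar z)$ and $\partial_1\partial_2=i(\partial_z^2-\partial_{\bar z}^2)$. So
$$\partial_1\partial_2g=6\cos2\varphi-2\cos6\varphi .$$
If $q$ has angle $\alpha$, the angle $\varphi$ of $N_Sq$ satisfies $e^{2i\varphi}=(e^{-2i\alpha}+S)/(1+Se^{-2i\alpha})$. By the mean value property, $e^{2ij\varphi}$ has average $S^j$ over $\alpha$, for $j\ge0$. Green's formula and (8) now give, for small $p$,
$$\oint_{|q|=1}F_1\cdot dq=2\pi\,\mathbb E[W(3S-S^3)]=\tfrac{\pi p^2}4\,\mathbb E\big[3|S|-|S|^3\big]+O(p^3)>0.$$

*Making the torque one-signed.* Fix such a $p$. On the unit circle, $t(\alpha)=q\wedge F_1(q)$ is continuous with mean $\bar t>0$. Choose a smooth periodic $\chi$ with $|\chi'-(t-\bar t)|\le\bar t/2$, and let $\Psi(q)=|q|^2\chi(\alpha)$. Set
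$$\psi_A(u)=(u_1,0)+\delta\big(\nabla\Psi(u)/c_0+C_2u\big),\qquad\psi_B(u)=(0,u_2)+\delta u .$$
For $C_2$ large, both are gradients of strongly convex 2-homogeneous functions. Take $x_A=\psi_A(q)$ and $x_B=\psi_B(-q)$ in (9). On the unit circle, $q\wedge\nabla\Psi=\chi'$, so
$$q\wedge\Gamma=\delta\big(\chi'(\alpha)-t(\alpha)\big)+O(\delta^2)\le-\delta\bar t/4$$
for small $\delta$. Since $F$ is positively 1-homogeneous, Proposition 2 applies with the opposite orientation. ∎

## 5 Conclusion

On classical loss networks, the speed-up observed in [1] is real for averaging and least squares, and time reversibility explains it. It does not extend to general functions or to busy-checking. The guarantee of CACDM in the Poisson model therefore depends on that model in an essential way.

Our negative results concern CACDM, not all algorithms, and they use ill-conditioned functions. We do not know whether averaging itself can diverge in RLNM($\varepsilon$), or what happens in Theorem 3 for $\theta>c/\sqrt\kappa$. We also do not know whether Theorem 1 needs the factor $\sqrt{\log n}$ or the midpoint convention.

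## A Proof of Theorem 2

Rescale time so that $\ell=1$, and hence $\gamma\le1$. Constants $c,C$ depend only on $K$. The hypothesis on $\theta$ lets us take $a$ as small as we wish. Introduce the dual norms
$$|x|_+^2=\langle x,\Delta(I+\Delta)^{-1}x\rangle,\qquad|x|_-^2=|x|^2+|x|_{\Delta^{-1}}^2 .$$
By (4),
$$|x|_+\le|x|\le|x|_-,\qquad\theta\le a,\qquad|\beta|\le a,\qquad\theta|x|_-\le\sqrt{2a}\,|x|.\tag{10}$$
For a function $h$ of the state, write $\|h\|_\pm=\sup_\eta|h(\eta)|_\pm$ and $\bar h=\mathbb E_\pi h$.

### A.1 Preliminary Inequalities

Let $D_{s,t}(x)=\sum_{s<t_k\le t}|x_k|_{P_k}^2$, where $x_k$ is the iterate of the plain method just before update $k$, started from $x$ at time $s$. Since $P\preceq2P-P^2\preceq2P$,
$$D_{s,t}(x)\le|x|^2-|\Phi_{s,t}x|^2\le2D_{s,t}(x).\tag{11}$$

**Lemma 1.** *For $0\le s\le t\le1$, we have $D_{s,t}(x)\le10Y|x|_+^2$ and $|(I-\Phi_{s,t})x|_-\le6Y|x|_+$. The second bound also holds for $\Phi_{s,t}^\top$.*

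*Proof.* Let $D=D_{s,t}(x)$ and $e=(I-\Phi_{s,t})x=\sum P_kx_k$. By Cauchy–Schwarz and (A3), $\langle x',e\rangle\le\sqrt{YD}\,|x'|_\Delta$ for all $x'$. So $|e|^2_{\Delta^{-1}}\le YD$.

By (11), $D+|e|^2\le2\langle x,e\rangle\le2\sqrt{YD}\,|x|_\Delta$. Thus $\sqrt D$ and $|e|$ are both at most $2\sqrt Y|x|_\Delta$. They are also at most $|x|$ and $2|x|$ respectively, and both are seminorms in $x$.

Split $x=x'+x''$ along the eigenvalues of $\Delta$ that are at most 1 and above 1. Then $|x'|_\Delta^2+|x''|^2\le2|x|_+^2$. This gives $D\le10Y|x|_+^2$ and $|e|^2\le16Y|x|_+^2$, hence $|e|_-^2\le26Y^2|x|_+^2$. The transpose follows by duality. ∎

For bounded measurable $\varphi$, define
$$\mathcal G\varphi(\eta)=\int_0^\infty\mathbb E_\eta[\Phi_{0,t}^\top\varphi(\eta_t)]\,dt,\qquad\mathcal R\varphi(\eta)=a\int_0^\infty e^{-at}\,\mathbb E_\eta\varphi(\eta_t)\,dt .$$
By (A4), $\mathbb E_\eta|\Phi_{0,t}x|^2$ decays exponentially, uniformly in $\eta$. So $\mathcal G\varphi$ is well defined and bounded.

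**Lemma 2.** *The function $h=\mathcal G\varphi$ satisfies $\|h\|_++\|h-\bar h\|_-\le C\|\varphi\|_-$.*

*Proof.* Write $\Phi=\Phi_{0,1}$. The Markov property gives
$$h(\eta)=\psi(\eta)+\mathbb E_\eta[\Phi^\top h(\eta_1)],\qquad\psi(\eta)=\int_0^1\mathbb E_\eta[\Phi_{0,t}^\top\varphi(\eta_t)]dt .$$
By Lemma 1, $\|\psi\|_-\le7K\|\varphi\|_-$. Let $N^2=\mathbb E_\pi|h|_+^2$. Pair the equation with $h(\eta)$ and integrate against $\pi$. Using $2\langle\Phi h(\eta_0),h(\eta_1)\rangle\le|\Phi h(\eta_0)|^2+|h(\eta_1)|^2$, stationarity and (A4), we get
$$N^2/(2K)\le\mathbb E_\pi\langle h,\psi\rangle.\tag{12}$$
In particular $N\le2K\|\psi\|_-$.

By (A2), $M:=\sup_\eta(\mathbb E_\eta|h(\eta_1)|_+^2)^{1/2}\le N+\|h\|_+/(14K)$. By Lemma 1,
$$|h(\eta)-\mathbb E_\eta h(\eta_1)|_-\le\|\psi\|_-+6KM .$$
Hence $\|h\|_+\le\|\psi\|_-+7KN+\frac12\|h\|_+$, which bounds $\|h\|_+$ and $M$. The same display and (A2) give $\|h-\bar h\|_-\le C\|\varphi\|_-+\frac12\|h-\bar h\|_-$. ∎

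Averaging the equation for $h$ against $\pi$ and applying Lemma 1 also gives
$$|\bar\psi|_-\le6KN.\tag{13}$$

### A.2 A Symmetric Corrector

Let $w=(\theta/a)(\xi+\tilde\xi)$, and let $J_t$ be the sum of the jumps of $\xi$ up to time $t$. The dynamics become
$$dw=dJ,\qquad d\xi=v\,dt+dJ,\qquad v:=aw-2\theta\xi=a(w-\xi)+\beta\xi .\tag{14}$$
In particular $dv=-2\theta v\,dt+\beta\,dJ$, and
$$\xi_t=\Phi_{0,t}\xi_0+\int_0^t\Phi_{s,t}v_s\,ds.\tag{15}$$

**Lemma 3.** *For small $a$, there are a symmetric operator $H$ and a vector $U=Hw+\Xi(\eta,\xi,w)$ such that, from every initial condition,*
$$\mathbb E_\eta U_1-U_0=-\mathbb E_\eta\int_0^1\xi_t\,dt.$$
*Moreover, for all $x$,*
$$|\Xi|_+\le C(|\xi|_++a|w|),\qquad|Hx|_+\le C|x|_-,\qquad\langle x,Hx\rangle\ge c|x|_-^2-C|x|^2 .$$

*Proof. Construction.* Regard $x\in\mathcal H$ as a constant function of the state. Since $I-\mathcal R$ kills constants, Lemma 2 gives $\|(I-\mathcal R)\mathcal G\varphi\|_-\le C\|\varphi\|_-$. For small $a$ we may therefore define
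$$\varphi=\sum_{m\ge0}\beta^m\big((I-\mathcal R)\mathcal G\big)^mx,\qquad h=\mathcal G\varphi,\qquad g=\mathcal Rh,\qquad Hx=\bar h .$$
Then $\varphi=x+\beta(h-g)$ and $\|h\|_++\|h-\bar h\|_-\le C|x|_-$. By (A2), $|\mathbb E_\eta h(\eta_t)-\bar h|_-\le2^{-\lfloor t\rfloor}\|h-\bar h\|_-$. So $\|g-\bar h\|_-\le Ca|x|_-$.

*Symmetry.* By (A1), $\pi$ is invariant under $\iota$, so the bilinear form $[f,f']=\mathbb E_\pi\langle f(\iota\eta),f'(\eta)\rangle$ is symmetric. Also by (A1),
$$\mathbb E_\pi\langle\Phi_{0,t}f(\iota\eta_0),f'(\eta_t)\rangle=\mathbb E_\pi\langle\Phi_{0,t}^\top f(\eta_t),f'(\iota\eta_0)\rangle .$$
Thus $\mathcal G$ is symmetric for $[\cdot,\cdot]$. The same holds for $\mathcal R$, and hence for each palindromic product $\mathcal G((I-\mathcal R)\mathcal G)^m$. Evaluating on constant functions shows that $H$ is symmetric.

*Lower bound.* For this $\varphi$, the function $\psi$ of Lemma 2 satisfies $e:=\|\psi-x\|_-\le C(|x|+a|x|_-)$. By (12), $\langle x,Hx\rangle\ge N^2/(2K)-Ne$. By (13), $|x|_-\le6KN+e$. So $\langle x,Hx\rangle\ge c|x|_-^2-Ce^2$, which gives the claim for small $a$.

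*Drift.* The functions $h,g$ are linear in $x$. Define $U$ by
$$\langle x,U\rangle=\langle h(\eta),\xi\rangle+\langle g(\eta),w-\xi\rangle=\langle x,Hw\rangle+\langle h-g,\xi\rangle+\langle g-\bar h,w\rangle .$$
The bound on $\Xi$ follows by duality. By the Markov property,
$$h(\eta)=\mathbb E_\eta\Big[\Phi_{0,t}^\top h(\eta_t)+\int_0^t\Phi_{0,s}^\top\varphi(\eta_s)ds\Big],\qquad g(\eta)=\mathbb E_\eta\Big[g(\eta_t)+a\int_0^t(h-g)(\eta_s)ds\Big].$$
Apply the first identity to each term of (15), conditioning at time $s$ in the integral. Apply the second in the same way to $w_t-\xi_t=w_0-\xi_0-\int_0^tv$. With all functions evaluated at $\eta_t$, we obtain
$$\langle x,\mathbb EU_1-U_0\rangle=\mathbb E\int_0^1\big(\langle h-g,v\rangle-\langle\varphi,\xi\rangle-a\langle h-g,w-\xi\rangle\big)dt .$$
By (14), the integrand equals $-\langle x,\xi\rangle$. ∎

### A.3 Estimates over One Unit of Time

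Let $\varrho=|\xi_0|_++a|w_0|$ and $\Omega=|\xi_0|_+^2+a|w_0|^2$. Then $|v_0|_+\le\varrho$ and $\varrho^2\le2\Omega$. Suprema below are over $[0,1]$.

Integrating the equation for $v$ by parts gives $|v_t-e^{-2\theta t}v_0|\le2a\sup|J|$. By (15),
$$J_t=-(I-\Phi_{0,t})\xi_0-\int_0^t(I-\Phi_{s,t})v_s\,ds .$$
Lemma 1 and $\|I-\Phi_{s,t}\|\le2$ then give $\sup|J|\le12Y\varrho+4a\sup|J|$. For $a\le1/8$ and $t\le1$, we deduce successively
$$\begin{gathered}|J_t|\le CY\varrho,\qquad|v_t|_+\le a|w_0|+CaY\varrho,\qquad|J_t|_-\le CY^2\varrho,\\|\xi_t|_+\le CY\varrho,\qquad|\xi_t-\xi_0|\le\tfrac14|\xi_0|+CY\varrho .\end{gathered}\tag{16}$$

Let $\mathfrak D$ be the total decrease of $|\xi|^2$ at the jumps in $(0,1]$. By (15) and Minkowski's inequality,
$$\sqrt{\mathfrak D}\ge D_{0,1}(\xi_0)^{1/2}-\int_0^1D_{s,1}(v_s)^{1/2}ds .$$
With (A4), (11), Lemma 1 and (16), this gives
$$\mathbb E\mathfrak D\ge|\xi_0|_+^2/(4K)-Ca\Omega.\tag{17}$$

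### A.4 The Lyapunov Function

Set
$$E=\tfrac12|\xi|^2+\tfrac12|w-\xi|^2,\qquad Z=2\langle w,U\rangle-\langle w,Hw\rangle,\qquad X=\langle\xi,U\rangle,$$
and $\mathcal L=E+aZ-\lambda\theta X$, for a small constant $\lambda>0$.

*The term $E$.* Its jumps total $-\mathfrak D/2$. Between jumps,
$$\dot E=\langle2\xi-w,\,aw-2\theta\xi\rangle\le2a\langle\xi,w\rangle-2\theta|\xi|^2-\tfrac a2|w|^2 .$$
By (16), $\langle\xi_t,w_t-w_0\rangle\le CY^3\varrho^2$. Also by (16), $\mathbb E|\xi_t|^2\ge\frac14|\xi_0|^2-C\varrho^2$ and $\mathbb E|w_t|^2\ge\frac12|w_0|^2-C\varrho^2$. Together with (17), for small $a$,
$$\mathbb EE_1-E_0\le2a\Big\langle w_0,\mathbb E\int_0^1\xi_tdt\Big\rangle-c\Omega-\tfrac\theta2|\xi_0|^2.\tag{18}$$

*The term $Z$.* Because $H$ is symmetric,
$$Z_1-Z_0=2\langle w_0,U_1-U_0\rangle+2\langle J_1,\Xi_1\rangle+\langle J_1,HJ_1\rangle .$$
This identity is where reversibility is needed. The last two terms are at most $CY^4\varrho^2$. By Lemma 3,
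$$a(\mathbb EZ_1-Z_0)\le-2a\Big\langle w_0,\mathbb E\int_0^1\xi_tdt\Big\rangle+Ca\Omega.\tag{19}$$

*The term $X$.* We have $X_1-X_0=\langle\xi_0,U_1-U_0\rangle+\langle\xi_1-\xi_0,U_1\rangle$. Write $\xi_1-\xi_0=aw_0+e$ and $U_1=Hw_0+e'$, where
$$e=J_1+a\int_0^1J_tdt-2\theta\int_0^1\xi_tdt,\qquad e'=HJ_1+\Xi_1 .$$
By (10) and (16), $|e|_-\le C(Y^2\varrho+\sqrt a|\xi_0|)$ and $|e'|_+\le CY^2\varrho$. Therefore
$$\mathbb EX_1-X_0\ge a\langle w_0,Hw_0\rangle-C|w_0|_-(\varrho+\sqrt a|\xi_0|)-C(\varrho^2+|\xi_0|^2).$$
Use the lower bound on $H$, Young's inequality, and $\theta|w_0|_-\varrho\le\sqrt{2a}|w_0|\varrho\le C\Omega$. We get
$$\theta(\mathbb EX_1-X_0)\ge c\theta a|w_0|_-^2-C\theta|\xi_0|^2-C\Omega.\tag{20}$$

*Conclusion.* Let $\mathcal N=|\xi|^2+|w|^2+a|w|_-^2$. For small $a$ and $\lambda$, (18)–(20) and $\theta\le a$ give $\mathbb E\mathcal L_1-\mathcal L_0\le-c\theta\mathcal N_0$.

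Next, $aZ=a\langle w,Hw\rangle+2a\langle w,\Xi\rangle$, where the last term is $O(\sqrt a\,\mathcal N)$. Also $\theta|X|\le\sqrt{2a}|\xi||U|_+\le C\mathcal N$. So Lemma 3 gives $c\mathcal N\le\mathcal L\le C\mathcal N$ for small $a$ and $\lambda$. Iterating, $\mathbb E\mathcal N_k\le Ce^{-c\theta k}\mathcal N_0$ for integers $k$.

Finally $w_0=2\theta\xi_0/a$, so $\mathcal N_0\le13|\xi_0|^2$ by (10). Non-integer times are covered by (16). ∎

## B Proof of Proposition 1

### B.1 Reversibility

A state is a matching $M$ with ages $\alpha_e\in[0,\tau_e)$. Let $\pi$ be proportional to $\prod_{e\in M}p_e\,d\alpha_e$. Let $\iota$ replace each positive age by $\tau_e-\alpha_e$.

Calls on $e$ start with intensity $p_e\mathbf 1\{e\text{ free}\}$. Under $\mathbb P_\pi$, the set $\mathcal C$ of calls meeting $[0,t]$ therefore has a density in its starting times proportional to
$$\mathbf 1\{\text{adjacent calls do not overlap}\}\ \prod_{(e,s)\in\mathcal C}p_e\ \exp\Big(-\int_0^t\sum_{e\text{ free at }s}p_e\,ds\Big).$$
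This density is invariant under the reflection $s\mapsto t-s$ of the call intervals. The reflection maps midpoints to midpoints and reverses their order, so it transposes $\Phi_{0,t}$. It also maps $(\eta_0,\eta_t)$ to $(\iota\eta_t,\iota\eta_0)$. This proves (A1) and the invariance of $\pi$.

### B.2 Mixing

Run two copies of the network with the same rings. Say that a call is *discrepant* if it occurs in only one copy. A discrepant call starting after time 0 was blocked in the other copy by an adjacent call, which is itself discrepant.

If the copies differ at a time $t\ge m\tau_{\max}$, there is thus a chain of rings $(e_1,s_1),\dots,(e_m,s_m)$ with
$$t-\tau_{e_1}<s_1\le t,\qquad e_{k+1}\sim e_k,\qquad s_k-\tau_{e_{k+1}}<s_{k+1}<s_k .$$
By (5), the expected number of such chains is at most $n(3/4)^m$. So (A2) holds once $\ell\ge C_K\tau_{\max}\log n$.

### B.3 Activity

On $\mathbf 1^\perp$, let $B_e=\Delta_p^{-1/2}b_eb_e^\top\Delta_p^{-1/2}$. Then $\|B_e\|\le R$ and $\sum_ep_eB_e=I$. Let $N_e$ count the rings of $e$ in $(0,\ell]$. The calls in progress at time 0 form a matching. So for $\ell\ge R$ we may take $Y=1+\|\sum_eN_eB_e\|/\ell$.

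For independent random symmetric matrices $X_e$, [18, Lemma 3.4] states that $\mathbb E\operatorname{tr}\exp\sum_eX_e\le\operatorname{tr}\exp\sum_e\log\mathbb Ee^{X_e}$. Here
$$\log\mathbb Ee^{N_eB_e/R}=p_e\ell(e^{B_e/R}-I)\preceq2p_e\ell B_e/R .$$
If $\ell\ge R\max(1,\log n)$ and $s\ge3$, then $\mathbb P(Y\ge1+s)\le ne^{-(s-2)\ell/R}\le e^{3-s}$. This proves (A3) with a universal constant.

### B.4 Dissipation

We prove (A4) with $K=O(\Lambda^2)$ for every $\ell\ge4\tau_{\max}$. Let $T=\ell/2$ and $|x|_+^2=\langle x,\ell\Delta(I+\ell\Delta)^{-1}x\rangle$.

**Step 1: Moving updates to the start of calls.** Let $X_0$ be $x$ with the pending updates of the initial calls applied. Let $X_t$ then follow the plain method, with each update made when its call starts. Define
$$\Delta_t=\sum_{e\text{ free at }t}p_eP_e\preceq\Delta,\qquad\mathcal D=\mathbb E\int_0^T|X_t|^2_{\Delta_t}dt,\qquad\mathcal E=\mathbb E\int_0^T|X_t|_\Delta^2dt .$$
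The change of timing only reorders updates on disjoint edges, and all these calls end by time $\ell$. So by (11),
$$\mathbb E\big[|x|^2-|\Phi_{0,\ell}x|^2\big]\ge|x-X_0|^2+\mathcal D .$$

The generator of $X$ and Cauchy–Schwarz for $\Delta_t$ give $\frac d{dt}\mathbb E|X_t|_+^2\ge-2\mathbb E|X_t|_\Delta^2$. Hence $|X_0|_+^2\le\mathbb E|X_t|_+^2+2\mathcal E$. Averaging over $t\le T$, with $|\cdot|_+^2\le\ell|\cdot|_\Delta^2$, gives $|X_0|_+^2\le4\mathcal E$. It thus suffices to prove $\mathcal E\le C\Lambda^2\mathcal D$.

**Step 2: Waiting until an edge is free.** Let
$$\mathcal I(X)=\sum_ep_e\,\mathbb E\int_0^{T-\bar\tau_e}|X_{s+\bar\tau_e}-X_s|^2_{P_e}ds .$$
Edge $e$ is free at time $s+\bar\tau_e$ if no $f\sim e$ rings in the preceding interval of length $\tau_f$. This event is independent of the past at time $s$, and has probability at least $e^{-3/4}\ge\frac13$. Hence
$$\sum_ep_e\,\mathbb E\int_0^{T-\bar\tau_e}|X_s|^2_{P_e}ds\le6(\mathcal D+\mathcal I(X)).$$
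For $t\in[T-\bar\tau_e,T]$, compare $X_t$ with $X_{t-\bar\tau_e}$. Altogether,
$$\mathcal E\le18\mathcal D+20\,\mathcal I(X).\tag{21}$$

**Step 3: Half a derivative in time.** Write $dX=-\Delta_tX\,dt+dM$, where the martingale $M$ has expected quadratic variation at most $\mathcal D$. Let $X''$ solve $dX''=-\Delta X''dt+dM$ with $X''_0=0$. Itô's formula gives $\mathbb E\int_0^T|X''|_\Delta^2\le\mathcal D/2$. So $\mathcal I(X'')\le2\mathcal D$.

The difference $X'=X-X''$ is absolutely continuous, with derivative $-\Delta_tX+\Delta X''$. Since $\Delta_t\Delta^{-1}\Delta_t\preceq\Delta_t$,
$$\mathbb E\int_0^T|\dot X'|^2_{\Delta^{-1}}\le3\mathcal D,\qquad\mathbb E\int_0^T|X'|_\Delta^2\le3\mathcal E .$$
Extend $X'$ to an even $2T$-periodic function with Fourier coefficients $c_\omega$. Parseval's identity, the bound $|e^{is}-1|^2\le2|s|$ and (6) give
$$\mathcal I(X')\le2\Lambda\cdot2T\,\mathbb E\sum_\omega|\omega||c_\omega|^2\le2\Lambda\cdot2T\,\mathbb E\sum_\omega|c_\omega|_\Delta\,|\omega c_\omega|_{\Delta^{-1}}\le12\Lambda\sqrt{\mathcal{ED}} .$$
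Thus $\mathcal I(X)\le24\Lambda\sqrt{\mathcal{ED}}+4\mathcal D$. With (21), this gives $\mathcal E\le C\Lambda^2\mathcal D$. ∎

## C Proof of Proposition 2

### C.1 The Frozen System

At a light node, $y\mapsto y-\frac12\psi_i(y)$ is a strict contraction fixing 0. Cut time into windows of a fixed large length. Call a window *good* if it starts with a silence longer than $(1+\varepsilon)\tau_{\max}$ and then contains exactly one ring per edge, each followed by such a silence.

Windows are good independently, with a fixed positive probability. A good window erases the initial state of the network and updates every light node. Coupling from the past therefore defines a stationary regime, in which $|y|\le C|q|$ and $|F(q)|\le C|q|$. Any other solution driven by the same rings approaches it geometrically in the number of good windows.

Let $J_t^{\rm fr}$ be the projection on $\mathcal Z$ of the increments recorded up to time $t$. Uniformly in the initial state and in $t$, we obtain
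$$|\mathbb EJ^{\rm fr}_t+tF(q)|\le C(|q|+|y_0|),\qquad\mathbb E|y_t|^2\le C|q|^2+Ce^{-t/C}|y_0|^2.\tag{22}$$

### C.2 The Functions

Fix $u^\star\in\mathcal Z\setminus\{0\}$, extended by zero to the light nodes. For $\mu>0$, define $f_i^\mu$ through its conjugate, equal to $\phi_i(u-u_i^\star)$ at light nodes and to $\mu\phi_i(u-u_i^\star)$ at heavy nodes. Then $\nabla f_i^\mu(0)=u_i^\star$, so $x^\star=0$.

For a large constant $C_0$, these functions are 1-strongly convex and $\kappa$-smooth whenever $C_0/\kappa\le\mu\le1/C_0$. Let $f_i$ be their direct sum over the powers of two $\mu$ in this range. CACDM acts separately on each summand.

Let $\nu>0$ be a small constant, chosen below. For $\theta\in[C/\kappa,c/\sqrt\kappa]$, (4) gives
$$C/\kappa\le a\le c+2c^2/\gamma_p,\qquad\theta/a\le\gamma_p/(2C).$$
So for $C$ large and $c$ small, some summand has $\nu a/2\le\mu\le\nu a$. We study this summand. Put $\omega=\sqrt{a\mu}$. By choosing first $\nu$, and then $c$ and $C$, we can make
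$$\vartheta=a+(\mu+\theta)/\omega$$
as small as we wish.

### C.3 An Increasing Functional

Write $u$ for $u-u^\star$, and let $v$ be its velocity between updates. As in (14), $v$ decays at rate $2\theta$ and jumps by $\beta$ times the jump of $u$. Hence $z=(v-\beta u)/a$ is continuous, with $\dot z=-az-\beta u$. Define
$$q=\Pi u_{\rm heavy},\qquad\rho=\Pi v_{\rm heavy}/\omega,\qquad y=u_{\rm light}/\mu,\qquad\zeta=z_{\rm light}/\mu .$$
Let $\mu J_t$ be the sum of the jumps of $q$. Then
$$dq=\omega\rho\,dt+\mu\,dJ,\qquad d\rho=-2\theta\rho\,dt+\tfrac\beta a\,\omega\,dJ,\qquad\dot\zeta=-a\zeta-\beta y,$$
and $\dot y=a\zeta+\beta y$ between updates. After division by $\mu$, light nodes report $\psi_i(y_i)$. Since $\sum_iu_i=0$, heavy nodes report $\psi_i(q_i)+O(\mu|y|)$.

Fix a horizon $T$ and an arbitrary starting point $(q,\rho,y,\zeta)$, and let $n_0=|q|+|\rho|+|y|$. Couple the dynamics with the frozen system started from $(q,y)$. If $[0,T]$ contains $N$ rings, Gronwall's lemma shows that $J_t$ and $y_t$ differ from their frozen versions by at most $aC_T^{N+1}(n_0+|\zeta|)$. The variable $N$ is Poisson, so this factor has all moments. Write $O_T$ for bounds in $L^2$ with constants depending on $T$. For $\vartheta\le1$,
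$$\frac{(q_T-q,\ \rho_T-\rho)}\omega=(T\rho,\ J_T^{\rm fr})+O_T(\vartheta n_0+a|\zeta|),\qquad\zeta_T=(1-aT)\zeta+O_T(an_0+a^2|\zeta|).$$

Choose $\lambda\in(0,1)$ such that $\lambda\langle q,F(q)\rangle\le c_*|q|^2/2$ for all $q$, and set
$$\mathcal V=\frac{\rho\wedge q+\lambda\langle q,\rho\rangle}\omega-|y|^2-|\zeta|^2 .$$
For $T$ large, these expansions, (22) and the torque hypothesis give
$$\begin{aligned}\mathbb E\mathcal V_T-\mathcal V_0\ \ge\ &T\big(\tfrac{c_*}2|q|^2+\lambda|\rho|^2\big)-C'|q|(|q|+|y|)+\tfrac34|y|^2+2aT|\zeta|^2\\&-C_T\big(\vartheta n_0^2+an_0|\zeta|+a^2|\zeta|^2\big),\end{aligned}$$
where $C'$ does not depend on $T$. Fix $T$ large, and then take $\vartheta$ small. Since $C_Tan_0|\zeta|\le aT|\zeta|^2+C'_Tan_0^2$, we obtain
$$\mathbb E\mathcal V_T-\mathcal V_0\ge|q|^2+|\rho|^2\ge\omega\mathcal V_0 .$$

CACDM starts with $\rho=y=\zeta=0$ and $q=-u^\star\ne0$. So $\mathbb E\mathcal V_T>0$. By the Markov property, $\mathbb E\mathcal V_{kT}\ge(1+\omega)^{k-1}\mathbb E\mathcal V_T$. Hence $\mathbb E(|u_{kT}|^2+|v_{kT}|^2)$ grows exponentially.

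If $\mathbb E|u_t|^2$ grew subexponentially, so would $\mathbb E|z_t|^2$, because $\dot z=-az-\beta u$. Then so would $\mathbb E|v_t|^2$, a contradiction. Finally, $|x_i-x^\star|\ge|u_i|/\kappa$ by smoothness. ∎
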